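# Recovering a Nash Equilibrium under Constant Bounded Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has faced hostile opponents should still reach an equilibrium when it later meets agents like itself. We determine how far this is compatible with the constant regret sought by Banerjee & Peng (2004). We work in continuous time, with deterministic learners that observe mixed policies and change their own at bounded speed. (i) In every finite game, learners that know the game and share a clock can have constant regret against all opponents, best respond in the limit to stationary opponents, and reach a Nash equilibrium in self-play after each has separately faced arbitrary opponents. The construction gives no explicit bound on the time this takes. (ii) In games whose equilibria are all regular, we characterize the sets of equilibria that can be recovered with constant regret. In almost every two-player game, a prescribed equilibrium can be recovered if and only if no other equilibrium is pure or of $2\times2$ matching pennies type. (iii) In the regular games where constant regret is impossible, any unbounded regret suffices. With regret $O(T^\alpha)$, $0<\alpha<1$, the optimal worst-case recovery time after histories of length at most $T$ is $\Theta(T^{1-\alpha})$.

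## Introduction

Agents deployed in markets and other open systems do not choose their partners. An agent may face exploiters for a long time and only then meet agents running its own software. Its owner would like two assurances: that it loses little during the first period, and that the first period does not prevent it from reaching an equilibrium in the second.

The ReDVaLeR algorithm of Banerjee & Peng (2004) aims at both. It hands each agent its part of an equilibrium $\pi^*$, and varies the learning rates by an amount $\sigma$. Its regret is bounded by a constant as $\sigma\to0$. Its convergence to $\pi^*$ rests on a Lyapunov argument, which applies from every interior starting point but in general needs $\sigma=1$. At that value the performance bound is empty. The authors suggest that this requirement might be relaxed.

We ask whether *any* algorithm can have both properties. Convergence from a prescribed start is cheap: move to $\pi^*$, stay until somebody deviates, and then use a constant-regret rule forever. The substance lies in converging from whatever state earlier opponents have left the agents in. We call this *recovery*, and prove three results.

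- Constant regret, rationality and recovery of *some* Nash equilibrium can be achieved together in every finite game, with any number of agents (Theorem 2).
- Recovery of the *prescribed* equilibrium may be impossible, whatever memory and knowledge the agents have. In regular games, a set of equilibria is recoverable with constant regret exactly when it meets every *trap*, a notion defined by one local payoff inequality (Theorem 3).
- When the set misses a trap, there is a tight trade-off between polynomial regret and recovery time (Theorem 4).

Our learners know the whole game and share a clock, so they use more information than ReDVaLeR. The lower bounds hold even with this information.

The next two sections give the definitions and the earlier work. We then present the algorithm, its analysis and the matching lower bounds, and end with a summary.

## Multiagent Learning in Continuous Time

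There are $n\ge2$ agents with finite action sets $A_i$. Let $\Delta_i$ be the simplex of mixed policies of agent $i$, and put $\Delta=\prod_i\Delta_i$ and $A=\prod_iA_i$. We identify actions with vertices of $\Delta_i$. Let $v_i(y)\in\mathbb R^{A_i}$ list the expected payoffs of $i$'s actions against $y\in\Delta_{-i}$. Norms are Euclidean. After dividing all payoffs by a constant, we may assume

$$\|v_i(y)\|\le1,\qquad \|v_i(y)-v_i(y')\|\le\sum_{j\ne i}\|y_j-y'_j\|.$$

At the profile $x$, agent $i$ accumulates regret relative to $q\in\Delta_i$ at the rate

$$\rho_i(q,x)=\langle q-x_i,\,v_i(x_{-i})\rangle,\qquad|\rho_i|\le2.$$

An *opponent path* is a piecewise continuous map $y:[0,\infty)\to\Delta_{-i}$, taken right-continuous with left limits. It may jump.

**Definition 1** A *learner* of speed $L$ assigns to each opponent path $y$ an $L$-Lipschitz path $x:[0,\infty)\to\Delta_i$, with $x(t)$ depending only on $y|_{[0,t)}$. Its regret is
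$$Rg_i^T=\max_{q\in\Delta_i}\int_0^T\langle q-x(t),v_i(y(t))\rangle\,dt.$$
It has *constant regret* if $Rg_i^T$ is bounded above uniformly in $y$ and $T$. It is *rational* if $x(t)$ converges to a best response whenever $y$ is eventually constant.

Learners are deterministic, so a bound for all paths also covers adaptive opponents. The speed may be any finite number. Some limit is needed, since instantaneous best response would have no regret at all.

**Definition 2** A *team* consists of one learner per agent. A *history* consists of a time $\tau\ge0$ and, for each $i$, an opponent path $y^i$. A *run* after this history is a path $\pi:[0,\infty)\to\Delta$ in which each $\pi_i$ is learner $i$'s response to $y^i$ on $[0,\tau)$ followed by $\pi_{-i}$ on $[\tau,\infty)$. The team *recovers* a set $E$ of Nash equilibria (NE) if, after every history, a run exists and every run satisfies $\operatorname{dist}(\pi(t),E)\to0$.

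The learners are not told $\tau$.

For an NE $z$, let $W=\prod_iW_i$, where $W_i$ consists of the vectors that sum to zero and are supported in $\operatorname{supp}z_i$.

**Definition 3** An NE $z$ is *regular* if every pure best response of each agent $i$ lies in $\operatorname{supp}z_i$, and the bilinear form
$$J(w,u)=\frac{d}{ds}\Big|_{s=0}\sum_i\langle w_i,v_i(z_{-i}+su_{-i})\rangle$$
is nondegenerate on $W$. A game is *regular* if all its NE are.

Almost all games are regular, and a regular game has finitely many NE (Harsanyi 1973; van Damme 1991).

**Definition 4** Let $S$ be a set of agents and $z_S\in\Delta_S$. The set $\{z_S\}\times\Delta_{-S}$ is a *trap* if there are weights $\lambda_i>0$ and a neighborhood $U$ of $z_S$ in $\Delta_S$ such that
$$\sum_{i\in S}\lambda_i\,\rho_i(z_i,x)\ge0\qquad\text{for all }x\in U\times\Delta_{-S}.\tag1$$
For $S=\emptyset$ this makes $\Delta$ itself a trap.

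Near a trap, the agents in $S$ cannot jointly gain on the policies $z_S$. Every strict NE is a trap.

As an example, let $\Gamma_k$ be the following two-player game with $2k$ actions each. Fix a permutation $\psi$ of the actions consisting of two disjoint $k$-cycles. At $(a,b)$, the row agent earns 1 if $b=a$, and the column agent earns 1 if $b=\psi(a)$. All other payoffs are 0. Thus $\Gamma_1$ is a coordination game, $\Gamma_2$ is two copies of matching pennies (Table 1), and $\Gamma_3$ is two copies of Shapley's game. We shall see that the equilibrium of each copy is a trap in $\Gamma_2$, but not in $\Gamma_3$.

Table 1: The game $\Gamma_2$, before normalization.

| Actions | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| 1 | (1,0) | (0,1) | (0,0) | (0,0) |
| 2 | (0,1) | (1,0) | (0,0) | (0,0) |
| 3 | (0,0) | (0,0) | (1,0) | (0,1) |
| 4 | (0,0) | (0,0) | (0,1) | (1,0) |

## Related Work

One line of work combines convergence with a regret guarantee in restricted games. GIGA-WoLF (Bowling 2005) and $RV_{\sigma(t)}$, the successor of ReDVaLeR (Banerjee & Peng 2006), have no regret in all games and converge in some. Constant regret is standard in continuous time (Kwon & Mertikopoulos 2017). Abdelraouf, Piliouras, & Shamma (2025) combine it with convergence in strictly contractive games. Closest to our notion of recovery, Cheng, Sun, & Feng (2026) obtain convergence after any prescribed history together with $O(\sqrt T)$ regret. They treat competitive $2\times2$ games in discrete time, with a known game, a common clock, and much weaker observations than ours.

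A second line treats general games. AWESOME (Conitzer & Sandholm 2003) converges to a precomputed equilibrium but has no regret bound. We borrow its use of epochs and restarts. Toonsi & Shamma (2025) locally stabilize regular completely mixed equilibria, again without a regret bound. Abbadi, Laraki, & Mertikopoulos (2026) obtain constant regret in discrete self-play. They handle adversaries by switching to a fallback rule, a device that goes back to Daskalakis, Deckelbaum, & Kim (2011), and do not address Nash convergence after the switch. We know of no earlier learners with constant regret and recovery in all games.

Known obstructions concern particular classes of dynamics. These include uncoupled dynamics (Hart & Mas-Colell 2003), continuous dynamics on the policy space (Milionis *et al.* 2023), and regularized learning, under which only strict equilibria are asymptotically stable (Flokas *et al.* 2020). Our lower bounds cover every learner in Definition 1.

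Several ideas in the proofs have earlier sources. Anagnostides *et al.* (2022) showed that optimistic learners in bimatrix games earn negative regret while they stay away from equilibrium. Moulin & Vial (1978) showed that correlation improves on a completely mixed equilibrium of a bimatrix game unless the game is strategically zero-sum. Condition (1) is a weak, coalitional form of variational stability (Mertikopoulos & Zhou 2019). We derive it by the kind of duality used by Hart & Schmeidler (1989). Our reachability relation is modeled on chain recurrence (Conley 1978), and our lower bound on the available storage of a dissipative system (Willems 1972).

## Performance Bounded Recovery

We want rational learners with constant regret that recover a given set $E$. For the construction we assume the following.

1. Each agent observes the mixed policies of its current opponents, as in ReDVaLeR.
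2. The agents share a clock and a library of joint paths, prepared in advance from the game.

The default behavior is gradient ascent (Singh, Kearns, & Mansour 2000; Zinkevich 2003). Fix $\eta\ge1$ and put
$$L=\eta+1,\qquad\kappa=2L+2,\qquad D(q,p)=\frac{\|q-p\|^2}{2\eta}.$$
Then $0\le D\le1/\eta$, and $D$ is 2-Lipschitz in $p$. Against the payoff vectors $v(t)$, *gradient ascent* is
$$\dot p\in\eta v(t)-N(p),$$
where $N(p)$ is the normal cone of $\Delta_i$ at $p$.

We use the following standard fact (Brezis 1973, Chapter III). On a compact convex set, $\dot p\in f(t,p)-N(p)$ has a unique Lipschitz solution from each starting point, provided $f$ is bounded, measurable in $t$, and uniformly Lipschitz in $p$. This also covers several agents ascending against each other.

A normal vector at $p(t)$ is orthogonal to $\dot p(t)$ wherever the derivative exists. Hence $\|\dot p\|^2=\eta\langle v,\dot p\rangle$ almost everywhere. So gradient ascent has speed at most $\eta$, and it does not move while it is a best response. Differentiating $D$ gives
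$$\int_s^t\langle q-p,v\rangle\le D(q,p(s))-D(q,p(t))\qquad\text{for all }q\in\Delta_i.\tag2$$

A *plan* is a path $\gamma:[0,\ell]\to\Delta$ with $L$-Lipschitz components and finite duration $\ell\ge0$. For $p\in\Delta_i$, define
$$g_i(t,p)=\min_{q\in\Delta_i}\Big\{D(q,\gamma_i(0))-D(q,p)-\int_0^t\rho_i(q,\gamma(s))\,ds\Big\}.$$
This is the margin by which agent $i$ beats (2) if it follows the plan until time $t$ and restarts gradient ascent from $p$. Its *gain* from the plan is $G_i(\gamma)=g_i(\ell,\gamma_i(\ell))$.

**Definition 5** A plan is *$\varepsilon$-safe for $i$* if $G_i(\gamma)\ge-\varepsilon$ and, for every $t$, some $p\in\Delta_i$ satisfies
$$g_i(t,p)\ge\|\gamma_i(t)-p\|^2-\varepsilon.$$
We call such a $p$ an *anchor*. A plan is *$\varepsilon$-safe* if it is $\varepsilon$-safe for every agent.

The squared distance will pay for returning to the anchor if the others abandon the plan.

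**Lemma 1** *The following hold.*

*(a) Let $\gamma'$ start where $\gamma$ ends, and let them be $\varepsilon$-safe and $\varepsilon'$-safe for $i$, respectively. Their concatenation has gain at least $G_i(\gamma)+G_i(\gamma')$. It is $\max\{\varepsilon,\varepsilon'-G_i(\gamma)\}$-safe for $i$, and in particular $(\varepsilon+\varepsilon')$-safe for $i$.*

*(b) Every plan of duration $\ell$ is $\kappa\ell$-safe.*

*(c) If $\gamma_i$ is gradient ascent against $\gamma_{-i}$, then $\gamma$ is 0-safe for $i$.*

**Proof:** For (a), the $D$ terms telescope, and the minimum of a sum is at least the sum of the minima. For (b) and (c), take $p=\gamma_i(t)$. Then $g_i(t,p)\ge-2Lt-2t$ in general, and $g_i(t,p)\ge0$ under (2). ■

A *walk* from $x$ to $x'$ is the straight plan of duration $\max_i\|x_i-x_i'\|\le\sqrt2$. By (b), short walks are arbitrarily safe.

### The GASP Algorithm

GASP (*Gradient Ascent with Safe Plans*) uses times $0<t_1<t_2<\cdots$ tending to infinity, and tolerances $\varepsilon_m>0$. It also uses a *library for $E$*. For each $m$ and each $x\in\Delta$, the library contains an $\varepsilon_m$-safe plan from $x$ to a point of $E$. This plan has duration at most $t_{m+1}-t_m-2$, and duration zero if $x\in E$.

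Agent $i$ runs gradient ascent from the uniform policy until $t_1$. In epoch $m$, which is the interval $[t_m,t_{m+1}]$, it acts as follows.

1. It forms a profile from its own policy and the left limit $y(t_m-)$, and looks up the plan $\gamma$ for this profile.
2. It plays $\gamma_i(s)$ at time $t_m+s$. It exits when the plan ends, or earlier if
$$\int_0^s\sum_{j\ne i}\|y_j(t_m+s')-\gamma_j(s')\|\,ds'$$
reaches $\varepsilon_m$.
3. Let $s$ be the exit time. If the plan has ended, it takes $p=\gamma_i(s)$. Otherwise it takes an anchor $p$ for time $s$, chosen in advance. Put $u=\gamma_i(s)-p$.
4. For the rest of the epoch, it computes gradient ascent $p(t)$ from $p$ against the observed opponents. It plays the Euclidean projection of $p(t)+u(t)$ onto $\Delta_i$, where $u(t)$ shrinks from $u$ to $0$ at unit speed and then stays at $0$.

Projection is nonexpansive, so this is a learner of speed $L$. Since $\|u\|<2$, its policy equals $p(t)$ at the end of the epoch.

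### Analysis of GASP

We first show that a library is all that is needed, and then that libraries exist.

**Lemma 2** *Let $x(t)$ be the policy of GASP against any opponent path. For each $t$ in epoch $m$ there is a $p(t)\in\Delta_i$, with $p(t_{m+1})=x(t_{m+1})$, such that for all $q\in\Delta_i$,*
$$\int_{t_m}^t\langle q-x,v_i(y)\rangle+D(q,p(t))+\tfrac12\|x(t)-p(t)\|^2\le D(q,x(t_m))+3\varepsilon_m.\tag3$$

**Proof:** Up to the exit, the integral differs by at most $2\varepsilon_m$ from its value under the plan. Safety therefore gives (3) with $p(t)$ an anchor, and even with coefficient 1 in place of $\frac12$. The same holds at the exit with the point $p$ of step 3.

After the exit, we use (2) for $p(t)$. Playing $x(t)$ instead of $p(t)$ adds at most $\int\|u(t)\|\,dt\le\frac12\|u\|^2$ to the regret. The remaining $\frac12\|u\|^2$ is at least $\frac12\|x(t)-p(t)\|^2$. ■

The first theorem gives the three guarantees of GASP.

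**Theorem 1** *Given a library for a set $E$ of NE, GASP has the following properties.*

*(i) $Rg_i^T\le1/\eta+3\sum_{m:\,t_m\le T}\varepsilon_m$ against every opponent path.*

*(ii) If $\sum_m\varepsilon_m<\infty$, it is rational.*

*(iii) After every history there is a unique run. If $t_m>\tau$, the run is constant at a point of $E$ from the end of the plan of epoch $m$ onward.*

**Proof:** (i) Add (2) on $[0,t_1]$ to (3) over the epochs.

(ii) Suppose the payoff vector is eventually a constant $v$. Summing (3) with $q$ a best response shows that $\max_{q'}\langle q'-x(t),v\rangle$ is integrable. This function is nonnegative and Lipschitz, so it tends to zero.

Now let $q$ be a limit point of the sequence $x(t_m)$. It is a best response, so for large $m$, (3) gives
$$D(q,x(t_{m+1}))\le D(q,x(t_m))+3\varepsilon_m.$$
The errors are summable and a subsequence tends to zero. Hence $D(q,x(t_m))\to0$. By (3), $p(t)\to q$ and $x(t)-p(t)\to0$.

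(iii) Each learner exits once per epoch. Between exits, each policy is either a given function of time or a Lipschitz function of time and of $p(t)$. The cited existence and uniqueness theorem therefore determines the run piece by piece.

If $t_m>\tau$, all agents form the same profile and look up the same plan. Nobody exits early, because before the first exit nobody has deviated. They arrive at a point of $E$, which is a rest point of joint gradient ascent. All later plans have duration zero. ■

Write $x\rightsquigarrow x'$ if, for every $\varepsilon>0$, there is an $\varepsilon$-safe plan from $x$ to $x'$. By Lemma 1, this relation is reflexive and transitive. Appending short walks shows that $R(x)=\{x':x\rightsquigarrow x'\}$ is closed.

A *terminal class* is a nonempty compact set $K$ with $R(x)=K$ for all $x\in K$. Every $R(x)$ contains one. Indeed, by compactness and Zorn's lemma, it contains a minimal nonempty compact set that is closed under $\rightsquigarrow$. Minimality makes this set terminal.

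**Lemma 3** *If $E$ meets every terminal class, then for any positive tolerances there are times $t_m$ and a library for $E$.*

**Proof:** Each $x$ has an $(\varepsilon_m/2)$-safe plan to $E$. Every nearby profile can use that plan after a short walk, with total tolerance $\varepsilon_m$. Finitely many such neighborhoods cover $\Delta$, so the durations can be bounded uniformly. Make epoch $m$ longer than this bound by 2, and use plans of duration zero on $E$. ■

Fix a terminal class $K$. Call agent $i$ *free* if there are $z\in K$ and $c>0$ such that, for every $\varepsilon>0$, some $\varepsilon$-safe plan starting at $z$ has $G_i\ge c$. Let $F$ be the set of free agents and $P$ its complement. The next lemma says that free agents can save enough to go anywhere, while the others never have a reason to move.

**Lemma 4** *Let $z\in K$.*

*(a) For all $H,\varepsilon>0$, there is an $\varepsilon$-safe plan from $z$ to $z$ with $G_i\ge H$ for every $i\in F$.*

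*(b) Every agent in $P$ plays a best response at $z$.*

*(c) $\{z_P\}\times\Delta_F\subseteq K$.*

**Proof:** (a) Let $i$ be free, with witnesses $z^i$ and $c$. Take its plans with tolerances tending to zero, and a limit point $z'$ of their endpoints. Appending short walks gives $z^i\rightsquigarrow z'$, so $z'\in K$. Since $K$ is terminal, $z\rightsquigarrow z^i$ and $z'\rightsquigarrow z$. Hence, for every $\varepsilon'>0$, there is an $\varepsilon'$-safe loop at $z$ with $G_i\ge c-\varepsilon'$.

We may use the same $c$ for all free agents. Choose $N$ with $Nc\ge H+1$, and put $\varepsilon'=\min\{\varepsilon,1\}/(nN)$. Concatenating $N$ loops for each free agent proves (a), by Lemma 1(a).

(b) Suppose that an action $b$ of agent $i$ satisfies $\rho_i(b,z)=2\beta>0$. We show that $i$ is free.

Starting at $z$, let every agent $j$ compute gradient ascent $p_j$ against the actual play of the others. Each $j\ne i$ plays $p_j$. Agent $i$ plays
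$$\gamma_i=(1-\alpha)p_i+\alpha b,\qquad\alpha(t)=\tfrac\beta4\min\{t,\ell-t\},\qquad 0\le t\le\ell\le1.$$
Since $\beta\le1$, all speeds are at most $L$. So for small $\ell$ we have $\langle b-p_i,v_i(\gamma_{-i})\rangle\ge\beta$ throughout. By (2),
$$g_i(t,p_i(t))\ge\beta\int_0^t\alpha\ge2\alpha(t)^2\ge\|\gamma_i(t)-p_i(t)\|^2.$$
The middle step holds because $\alpha$ starts at zero and is $(\beta/4)$-Lipschitz. Together with Lemma 1(c), this shows that the plan is 0-safe. Its gain for $i$ is at least $\beta^2\ell^2/16>0$, so $i$ is free.

(c) Starting at $z$, let the agents in $F$ walk to arbitrary policies $x_F$, while those in $P$ use gradient ascent. Every initial part of this plan is 0-safe for $P$ and $2\kappa$-safe for $F$. Precede it by the loop in (a) with $H=2\kappa$. By Lemma 1(a), the result is $\varepsilon$-safe.

Since $\varepsilon$ is arbitrary, every point of the plan lies in $K$. By (b), the agents in $P$ are best responding throughout, so they do not move. The endpoint is therefore $(z_P,x_F)$. ■

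We can now reconcile constant regret with convergence in every game.

**Theorem 2** *For every finite game and every $C>0$, there is a team of rational learners with regret at most $C$ at all times against all opponents. After every history, its unique run reaches an NE in finite time and stays there.*

**Proof:** Let $K$ be a terminal class and $z\in K$. By Nash's theorem, the game among $F$ with $z_P$ held fixed has an equilibrium $x_F$. By Lemma 4(c), $(z_P,x_F)\in K$. By Lemma 4(b), it is an NE of the whole game.

Thus the set of all NE meets every terminal class. Apply Lemma 3 and Theorem 1 with $\eta=\max\{1,2/C\}$ and $\varepsilon_m=2^{-m}C/6$. ■

In particular, a unique NE is always recoverable with constant regret. This includes Shapley's game. There, Banerjee & Peng (2004) observed convergence only for $\sigma\ge\frac13$, where their bound secures at most half of the best fixed policy's payoff.

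### Limits of Recovery

We turn to the question of which equilibria can be recovered. **The game is assumed regular in Lemmas 5–7.** Regularity enters through the following fact.

**Lemma 5** *Let $z$ be an NE, $q\in\Delta$ and $\lambda_i\ge0$. Suppose that, for small $u\in W$,*
$$\sum_i\lambda_i\langle q_i-z_i,v_i(z_{-i}+u_{-i})\rangle\ge-O(\|u\|^2).$$
*Then $q_i=z_i$ whenever $\lambda_i>0$. Consequently, the continuous function*
$$\varphi_i(x_i)=\max_{y\in\Delta_{-i}}\langle z_i-x_i,v_i(y)\rangle$$
*is positive for all $x_i\ne z_i$.*

**Proof:** At $u=0$, each term is nonpositive, so each is zero. Hence $q_i$ is a best response whenever $\lambda_i>0$. By regularity, $w=(\lambda_i(q_i-z_i))_i$ lies in $W$. The assumed inequality forces the derivative at $u=0$ to vanish. So $J(w,\cdot)=0$, and $w=0$.

If $\varphi_i(x_i)\le0$, the hypothesis holds with $q_i=x_i$, $\lambda_i=1$ and all other weights zero. Thus $x_i=z_i$. ■

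Consider a trap with $S\ne\emptyset$. In (1), let only one member $i$ of $S$ move away from $z_S$. This shows that $z_i$ is a best response to $z_{S\setminus i}$ together with any $x_{-S}$. By Nash's theorem for the remaining agents, the trap contains an NE $z$.

For a given team and $i\in S$, put
$$M_i(t)=\sup_y\int_0^t\langle z_i-x(s),v_i(y(s))\rangle\,ds,$$
where $x$ is learner $i$'s response to $y$. We have $M_i(0)=0$. Also $M_i$ is nondecreasing, since any path can be continued by the constant $z_{-i}$. Write $M_i(\infty)$ for its limit.

The next lemma shows that a learner whose worst case has almost been attained cannot risk leaving the trap.

**Lemma 6** *Fix such a trap, an open neighborhood $U'\subseteq U$ of $z_S$, and any speed $L$. There is a $\delta>0$ with the following property. Suppose a team of speed $L$, a time $\tau$ and some $h\in[0,\infty]$ satisfy*
$$M_i(\tau+h+2/L)\le M_i(\tau)+\delta\qquad(i\in S).$$
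*Then there is a history of length $\tau$ after which every run has $\pi_S(t)\in U'$ for $\tau\le t\le\tau+h$.*

**Proof:** By Lemma 5 and compactness, we can choose $\delta>0$ so that
$$\sum_{i\in S}\lambda_i\varphi_i(x_i)^2>4L\delta\sum_{i\in S}\lambda_i\qquad\text{for all }x_S\notin U'.\tag4$$
For $i\in S$, choose $y^i$ to attain $M_i(\tau)$ within $\delta$. The other histories are arbitrary. Fix a run, and put $Q_i(t)=\int_\tau^t\rho_i(z_i,\pi(s))\,ds$.

Fix $i\in S$ and $t\in[\tau,\tau+h]$, and write $\varphi=\varphi_i(\pi_i(t))\in[0,2]$. Consider the opponent path that agrees with what learner $i$ has seen before $t$, and then stays at a maximizer in the definition of $\varphi$. Against this path, the regret rate relative to $z_i$ at time $t+s$ is at least $\varphi-Ls$. By time $t+\varphi/L$, the regret relative to $z_i$ is therefore at least
$$M_i(\tau)-\delta+Q_i(t)+\frac{\varphi^2}{2L}.$$
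It is also at most $M_i(\tau)+\delta$. Hence
$$Q_i(t)+\frac{\varphi_i(\pi_i(t))^2}{2L}\le2\delta.\tag5$$

By (4) and (5), $\pi_S(t)\in U'$ whenever $\sum_{i\in S}\lambda_iQ_i(t)\ge0$. This holds at $t=\tau$. By (1), it would also hold at a first exit time from $U'$, which is a contradiction. ■

Conversely, traps are the only obstruction. Where there is no trap, small correlated oscillations let an agent save a fixed amount at arbitrarily small risk.

**Lemma 7** *Every terminal class $K$ contains a trap.*

**Proof:** If $P=\emptyset$, then $K=\Delta$ by Lemma 4(c). Otherwise, take an NE $z\in K$, as in the proof of Theorem 2. We show that $\{z_P\}\times\Delta_F$ is a trap.

Let $\rho(x)$ be the vector with entries $\rho_j(b,x)$, for $j\in P$ and $b\in A_j$. It is affine in each agent's policy separately. By Lemma 4, $\rho\le0$ on $\{z_P\}\times\Delta_F$. For $0<r<\frac12$, the set
$$U_r=\prod_{j\in P}\big((1-r)z_j+r\Delta_j\big)$$
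is a neighborhood of $z_P$. There is a constant $c>0$, independent of $r$, such that every entry of $\rho$ is at most $cr$ on $U_{2r}\times\Delta_F$.

The vertices of $U_r\times\Delta_F$ are indexed by $a\in A$. They are the profiles $x^a$ with $x^a_j=(1-r)z_j+ra_j$ for $j\in P$, and $x^a_j=a_j$ for $j\in F$.

**Step 1: for each $i\in P$, there is an $r$ for which no probability vector $\mu$ on $A$ satisfies**
$$\bar\rho:=\sum_a\mu_a\rho(x^a)\le0,\quad\text{with all entries of agent }i\text{ strictly negative}.\tag6$$

Suppose instead that such a $\mu$ exists for every $r$. We show that $i$ is free, contrary to $i\in P$.

For $a\in A$, define an *excursion* of duration 1. The agents in $F$ stay at $a_F$, and each $j\in P\subseteq\{1,\dots,n\}$ plays
$$\gamma_j(t)=z_j+\big(1-\cos(2\pi2^jt)\big)(x^a_j-z_j).$$
The agents in $P$ start and end at $z_P$ and stay in $U_{2r}$. Their speeds are at most $L$ when $r$ is small.

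Each entry of $\rho(\gamma(t))$ is a multilinear polynomial in these cosines, whose constant term is the corresponding entry of $\rho(x^a)$. No nonempty signed sum of distinct powers of two is zero. So, as in a Riesz product, every nonempty product of distinct cosines has mean zero. It follows that
$$\int_0^1\rho(\gamma(t))\,dt=\rho(x^a).$$

Build a plan from $z$ in rounds. In round $N$, perform excursion $a$ once if $\lceil N\mu_a\rceil>\lceil(N-1)\mu_a\rceil$. Before each excursion, the agents in $F$ walk to $a_F$ while those in $P$ rest at $z_P$. These walks contribute nonpositively to $\int\rho$. After $N$ rounds, entry by entry,
$$\int\rho\le\sum_a\lceil N\mu_a\rceil\rho(x^a)\le N\bar\rho+|A|cr.$$
At all intermediate times, $\int\rho\le2|A|cr$.

Each $j\in P$ stays within $3r$ of $z_j$. Using its current policy as the anchor, the plan is thus $(6+2|A|c)r$-safe for $j$, however many rounds it has. By (6), enough rounds give $G_i\ge2$.

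Given $\varepsilon\in(0,1)$, choose $r$ so that this tolerance is at most $\varepsilon/2$, and then fix the number of rounds. The plan has some finite duration $\ell$. Precede it by an $(\varepsilon/2)$-safe loop from Lemma 4(a) with $H=\kappa\ell$. By Lemma 1, the result is $\varepsilon$-safe for everyone and has $G_i\ge1$. So $i$ is free.

**Step 2: duality.** Fix $i\in P$, and take $r$ from Step 1. No $\mu\ge0$ makes $\sum_a\mu_a\rho(x^a)$ at most $-1$ in the entries of agent $i$ and at most $0$ in the others. By Farkas' lemma, there is a vector $\nu\ge0$, nonzero on the entries of $i$, with $\langle\nu,\rho(x^a)\rangle\ge0$ for all $a$. Since $\rho$ is affine in each policy, $\langle\nu,\rho\rangle\ge0$ on all of $U_r\times\Delta_F$.

Add these vectors over $i\in P$, and let $U$ be the intersection of the neighborhoods. Write the block of agent $j$ in the sum as $\lambda_jq_j$, with $\lambda_j>0$ and $q_j\in\Delta_j$. Then
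$$\sum_{j\in P}\lambda_j\rho_j(q_j,x)\ge0\qquad\text{on }U\times\Delta_F.$$

Take $x=z+u$ with $u\in W$ small. Since $\langle u_j,v_j(z_{-j})\rangle=0$, we have
$$\rho_j(q_j,x)=\langle q_j-z_j,v_j(x_{-j})\rangle+O(\|u\|^2).$$
Lemma 5, with zero weights on $F$, gives $q_j=z_j$ for all $j\in P$. This is (1). ■

Together these lemmas give the exact limit of recovery under constant regret.

**Theorem 3** *Let $E$ be a nonempty set of NE of a regular game. Some team with constant regret recovers $E$ if and only if $E$ meets every trap. In that case, the team can have all the properties in Theorem 2, with its final equilibrium in $E$.*

**Proof:** If $E$ meets every trap, it meets every terminal class by Lemma 7. Apply Lemma 3 and Theorem 1 as before.

Suppose $E$ misses a trap. Then $S\ne\emptyset$. Since $E$ is finite, we can choose $U'$ so that $U'\times\Delta_{-S}$ has positive distance from $E$. With constant regret, each $M_i$ is bounded and nondecreasing. So the hypothesis of Lemma 6 holds with $h=\infty$ for large $\tau$. After the resulting history, no run approaches $E$. ■

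For two agents, with payoff matrices $\mathbf R_1$ and $\mathbf R_2$, the condition is explicit. Call an NE *competitive* if some $\lambda_1,\lambda_2>0$ satisfy
$$u_1^{\top}(\lambda_1\mathbf R_1+\lambda_2\mathbf R_2)u_2=0\qquad\text{for all }u\in W.$$
This says that the game restricted to its support is strategically zero-sum. Say that an NE is of *matching pennies type* if its support is $2\times2$ and the best responses within that support cycle.

**Corollary 1** *In a regular two-player game, a nonempty set of NE is recoverable with constant regret if and only if it contains every competitive NE. In almost every two-player game, a prescribed NE is therefore recoverable with constant regret if and only if no other NE is pure or of matching pennies type.*

**Proof:** If $S=\{i\}$ defines a trap, then $z_i$ is a best response to everything. By the last assertion of Lemma 5, agent $i$ plays $z_i$ in every NE. Such traps impose no condition.

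If $S=\{1,2\}$, the trap is a single NE $z$. At $x=z+u$, the left side of (1) equals
$$-\sum_i\lambda_i\langle u_i,v_i(z_{-i})\rangle-u_1^\top(\lambda_1\mathbf R_1+\lambda_2\mathbf R_2)u_2.$$
On $W$, the first term vanishes and the second is odd in $u_1$. So (1) forces $z$ to be competitive.

Conversely, let $z$ be competitive, and let $s$ be the total mass that $x$ puts outside the supports. By regularity, the first term is at least a positive constant times $s$. Since $u$ is within $O(s)$ of $W$, the second is $O(s\|u\|)$. So (1) holds near $z$.

Finally, regularity forces the two supports to have a common size $k$. If $k=1$, the NE is competitive. If $k=2$, it is competitive exactly when two nonzero numbers have opposite signs, which is the matching pennies pattern. If $k\ge3$, two $(k-1)\times(k-1)$ bilinear forms must be proportional. For each pair of supports, this confines the payoffs to a null set. ■

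We can now settle the games $\Gamma_k$. Any NE $(x,y)$ satisfies
$$\operatorname{supp}x\subseteq\arg\max y\subseteq\operatorname{supp}y\subseteq\psi(\arg\max x)\subseteq\psi(\operatorname{supp}x).$$
Counting elements shows that these sets are all equal. So there are three NE, in which both agents play uniformly on the first cycle, on the second, or on both. All three are regular, since both payoff matrices act on $W_i$ as permutations and unused actions pay zero.

An NE with $W\ne0$ is competitive exactly when $\psi$ acts on $W_1$ as $-1$. For $k\le2$, the NE of each cycle is competitive, so *no* single equilibrium is recoverable with constant regret. In particular, no algorithm can combine constant regret with recovery of a prescribed equilibrium in the $2\times2$ coordination game. For $k\ge3$, $\psi$ has the nonreal eigenvalue $e^{2\pi\mathrm i/k}$ on $W_1$. Hence *each* of the three equilibria is recoverable, although each cycle contains all best responses to itself.

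The last theorem measures the price of insisting on an equilibrium that misses a trap.

**Theorem 4** *(a) Suppose a nonempty set $E$ of NE of a regular game misses a trap. For each speed $L$ there are $c,d>0$ with the following property. If a team of speed $L$ has regret at most $B$ at all times up to $T$, then there is a history of length at most $T$ after which every run stays at distance at least $d$ from $E$ for a time at least*
$$\frac{cT}{B+1}-\frac2L.$$

*(b) Let $\pi^*$ be any NE of any finite game. For every nonnegative, nondecreasing, unbounded function $B(T)$, some team recovers $\pi^*$ with regret at most $1+B(T)$. For $0<\alpha<1$, some team with regret $O(1+T^\alpha)$ reaches $\pi^*$ within time $O(1+\tau^{1-\alpha})$ after every history of length $\tau$, and stays there.*

**Proof:** (a) Choose $U'$ as in Theorem 3, with $U'\times\Delta_{-S}$ at distance $d>0$ from $E$. Take $\delta$ from Lemma 6. Divide $[0,T]$ into $N=\lfloor nB/\delta\rfloor+1$ equal intervals. Since $\sum_{i\in S}M_i(T)\le nB<N\delta$, this sum grows by less than $\delta$ on one of them. Apply Lemma 6 at the start of that interval, with $h=T/N-2/L$. If $h<0$, there is nothing to prove. The claim follows with $c=1/(1+n/\delta)$.

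(b) Walks to $\pi^*$ form a library with $\varepsilon_m=2\kappa$ whenever $t_{m+1}-t_m\ge4$. By Theorem 1, the regret is at most $1+6\kappa\,|\{m:t_m\le T\}|$. The run reaches $\pi^*$ within 2 time units of the first $t_m>\tau$, and stays there. For the first claim, choose the $t_m$ with $B(t_m)\ge6\kappa m$. For the second, take $t_m=4m^{1/\alpha}$. ■

We do not claim rationality for the learners in (b). The performance bound of ReDVaLeR implies regret at most $\log|A_i|+2\sigma T$. By (a), with $T$ large, any team of a fixed speed with that guarantee needs worst-case time $\Omega(1/\sigma)$, as $\sigma\to0$, to approach an equilibrium that misses a trap.

## Summary

For deterministic continuous-time learners of bounded speed, we have determined how far the conflict between the two guarantees of ReDVaLeR can be removed. With a known game and a common clock, constant regret, rationality and recovery of some equilibrium are compatible in every finite game. In regular games, traps are the only obstruction to recovering a prescribed set of equilibria. No algorithm with constant regret overcomes them, while any unbounded regret does.

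The libraries in Theorems 2 and 3 come from a compactness argument, and we give no bound on their size or on the lengths of the epochs. It remains open whether the same guarantees can be obtained with only the information available to ReDVaLeR, and what replaces Theorem 3 in games that are not regular.
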